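\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\bf Asymptotic Normality under Counterfactual Augmentation via a Single Fatou Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference after counterfactual data augmentation rests on a theorem of Zhou and Sun: the minimizer of the augmented empirical risk is asymptotically normal with a sandwich covariance. We give a short, self-contained proof that uses no uniform convergence and no covering argument. One Fatou inequality, proved in a few lines, gives consistency when applied to the loss and asymptotic linearity when applied to the Hessian. The same argument handles exact and Monte Carlo augmentation together. We take the loss to have an integrable lower bound, which is automatic for nonnegative losses and for convex parameter sets, and show that the theorem is false if this convention is simply dropped.
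\end{abstract}

\section{Introduction}

Counterfactual data augmentation trains a model on copies of the data whose nuisance features have been altered, so that the fit cannot rely on those features. \citet{ZS} study the resulting estimator under the name Statistical CDA (SCDA). Their main result, Theorem~2, states that it is asymptotically normal. It rests on a consistency theorem (their Theorem~1) and is extended separately to finitely many augmentation draws (their Proposition~3).

The usual proofs of such results control an empirical average over a whole set of parameters, and then substitute the estimator. More is proved than is needed, because the average is only ever evaluated along convergent sequences of parameters. Along such sequences the ordinary strong law and Fatou's lemma suffice.

This article makes three contributions. (i) It proves the three results above together from one sequential inequality (Lemma~\ref{lem}, Theorems~\ref{thm:cons} and~\ref{thm:clt}), and obtains consistency and linearization almost surely. (ii) It shows that the uniform law invoked by Zhou and Sun can fail under their assumptions, and that their theorem needs some convention bounding the loss from below (Section~\ref{sec:lower}). (iii) As a complement, it shows that their oracle-efficiency theorem needs a further hypothesis, and gives one under which oracle efficiency is an exact identity (Section~\ref{sec:oracle}). The tools in (i) are classical and are credited in Section~\ref{sec:related}; the contribution is the removal of steps.

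\section{Methodology}

\subsection{Framework and Notation}

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. A fixed probability kernel $\mathcal A$ produces an augmented covariate $\tilde X$, whose law given $(X,Y)$ is $\mathcal A(X)$. Let $Q$ be the law of $(X,Y,\tilde X)$, and write $\mu g=\int g\,d\mu$. For a model $f_\theta$, $\theta\in\Theta\subset\mathbb R^p$, and a loss $\ell$, put
\[
\ell_\theta(w)=\ell(y,f_\theta(\tilde x)),\qquad w=(x,y,\tilde x).
\]
The gradient and Hessian in $\theta$ are $\dot\ell_\theta$ and $\ddot\ell_\theta$. The augmented population risk is $R(\theta)=Q\ell_\theta$.

\subsection{The SCDA Estimator}

Fix the number of draws $m\in\{1,2,\dots,\infty\}$, where $m=\infty$ means that the expectation over $\mathcal A$ is computed exactly. For finite $m$, let $\tilde X_{ij}\sim\mathcal A(X_i)$ be drawn independently given the data. We put the augmentation into the empirical measure and leave the loss unchanged:
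\[
Q_n=\frac1n\sum_{i=1}^n\nu_i,\qquad
\nu_i=\begin{cases}
\delta_{(X_i,Y_i)}\otimes\mathcal A(X_i),&m=\infty,\\[2pt]
m^{-1}\sum_{j=1}^m\delta_{(X_i,Y_i,\tilde X_{ij})},&m<\infty.
\end{cases}
\]
The SCDA estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of $R_n(\theta)=Q_n\ell_\theta$.

For each measurable $g$ with $Qg^-<\infty$, the variables $\nu_i g$ are i.i.d.\ with mean $Qg\in(-\infty,\infty]$. The strong law of large numbers therefore gives
\begin{equation}\label{eq:slln}
Q_ng\longrightarrow Qg\quad\text{almost surely}.
\end{equation}
A $Q$-null set is almost surely null for every $Q_n$, so it may be discarded.

\subsection{Comparison with Related Proofs}\label{sec:related}

The proof sketched by \citet{ZS} combines a uniform law for the averaged loss, a well-separated minimum, and a Taylor expansion of the score. (We have not seen their Supplement.) This is the standard route of \citet[Theorems~2.1 and~3.1, Lemma~2.4]{NM}, in which the expansion, going back to \citet{Cramer}, is justified by a second uniform law for the Hessian. One can instead combine the finite-cover argument of \citet{Wald} with an empirical-process normality theorem \citep[Theorems~5.14 and~5.23]{vdV}. For augmentation by a group, the sandwich limit was obtained earlier by \citet{CDL}.

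The simplest complete argument we know, and the closest to ours, is that of \citet[Chapters~16--18]{Ferguson}, written for maximum likelihood and following \citet{LeCam}. It proves a one-sided uniform law by a finite cover. For consistency, it adds semicontinuity of the population criterion to obtain a gap away from the optimum. For the Hessian, it proves continuity of the expectation and recenters to obtain a two-sided uniform law. We keep its plan of using one one-sided statement twice. The finite cover, both uniform laws, the gap and both continuity arguments are all dropped.

The sequential statement that replaces them is the lower half of the epigraphical strong law of \citet{AW} and \citet{Hess}, who use it for consistency. Its proof by rational balls is also known; see \citet{RW}. We include that proof in full. Consistency theorems for general random measures appear in \citet{BSS}.

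\section{Asymptotic Properties}

\subsection{Assumptions}

The following conditions are contained in Assumptions~1--5 of \citet{ZS}, with the same numbering.

\begin{assumption}[Smoothness]\label{a1}
The function $\ell_\theta(w)$ is measurable in $w$ and of class $C^2$ in $\theta$.
\end{assumption}

\begin{assumption}[Envelopes]
Outside a $Q$-null set, $\|\dot\ell_\theta(w)\|\le G(x,y)$ and $\|\ddot\ell_\theta(w)\|\le H(x,y)$ for all $\theta\in\Theta$, where $QG^2<\infty$ and $QH<\infty$.
\end{assumption}

\begin{assumption}[Compactness]
The set $\Theta$ is compact.
\end{assumption}

\begin{assumption}[Identifiability]
The minimum of $R$ is finite and is attained at exactly one point $\theta_0$, which is interior to $\Theta$.
\end{assumption}

\begin{assumption}[Non-Singularity]\label{a5}
The matrix $A_0=\nabla^2R(\theta_0)$ is invertible.
\end{assumption}

Their remaining clauses, including well-separation and smoothness of the averaged score, are not needed as hypotheses. We make explicit one convention on the loss:
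\begin{equation}\label{eq:L}
\ell_\theta\ge b\ \text{ for all }\theta\in\Theta,\ \text{ for some $Q$-integrable function } b.\tag{L}
\end{equation}
For nonnegative losses, such as the squared and logistic losses named by Zhou and Sun, take $b=0$. For an arbitrary loss on a convex $\Theta$, take $b=\ell_{\theta_0}-G\operatorname{diam}\Theta$. Thus \eqref{eq:L} is a restriction only when the loss is unbounded below and $\Theta$ is not convex, and in that case the unrestricted theorem is false (Section~\ref{sec:lower}).

Fix an open ball $V\subset\Theta$ centered at $\theta_0$. On $V$ the envelopes permit two differentiations under the integrals $Q$ and $Q_n$. Hence
\[
Q\dot\ell_{\theta_0}=0,\qquad A_0=Q\ddot\ell_{\theta_0},\qquad
\nabla R_n(\theta)=Q_n\dot\ell_\theta,\qquad \nabla^2R_n(\theta)=Q_n\ddot\ell_\theta .
\]

\subsection{A Fatou Inequality}

\begin{lemma}[Fatou Inequality along Sequences]\label{lem}
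Let $T\subset\mathbb R^p$. Let $g_t(w)$ be measurable in $w$, continuous in $t\in T$, and bounded below by a $Q$-integrable function not depending on $t$. Then almost surely, for all sequences $n_k\to\infty$ and $t_k\to t$ in $T$,
\[
\liminf_k Q_{n_k}g_{t_k}\ge Qg_t .
\]
If $|g_t|$ is bounded by one $Q$-integrable function, then $Q_{n_k}g_{t_k}\to Qg_t$.
\end{lemma}

\begin{proof}
For each open ball $U$ with rational center and radius that meets $T$, put $g_U=\inf_{s\in U\cap T}g_s$. It is measurable, since by continuity the infimum can be taken over a countable set. Almost surely, \eqref{eq:slln} holds for all these countably many functions. If $t\in U$, then $t_k\in U$ eventually, so
\[
\liminf_k Q_{n_k}g_{t_k}\ge\lim_k Q_{n_k}g_U=Qg_U .
\]
As $U$ shrinks to $t$ we have $g_U\to g_t$, and Fatou's lemma gives the inequality. For the last claim, apply it to $g$ and $-g$.
\end{proof}

The exceptional event does not depend on the sequences. They may therefore depend on the data, and need not be measurable.

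\subsection{Consistency}

\begin{theorem}[Strong Consistency]\label{thm:cons}
Under Assumptions~\ref{a1}--\ref{a5} and \eqref{eq:L}, $\hat\theta_n\to\theta_0$ almost surely.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem} and \eqref{eq:slln}, almost surely every subsequential limit $t=\lim_k\hat\theta_{n_k}$ satisfies
\[
R(t)\le\liminf_k R_{n_k}(\hat\theta_{n_k})\le\lim_k R_{n_k}(\theta_0)=R(\theta_0).
\]
So $\theta_0$ is the only cluster point of $(\hat\theta_n)$ in the compact set $\Theta$.
\end{proof}

\subsection{Asymptotic Normality}

With $W=(X,Y,\tilde X)$, define
\[
B_0=\operatorname{Var}\bigl(\mathbb E[\dot\ell_{\theta_0}(W)\mid X,Y]\bigr),\qquad
V_{\rm MC}=\mathbb E\bigl[\operatorname{Var}(\dot\ell_{\theta_0}(W)\mid X,Y)\bigr].
\]
The next result is Theorem~2 of \citet{ZS} when $m=\infty$ (with $1/\infty=0$), and their Proposition~3 when $m$ is finite.

\begin{theorem}[Asymptotic Normality]\label{thm:clt}
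Under Assumptions~\ref{a1}--\ref{a5} and \eqref{eq:L},
\[
\sqrt n\,(\hat\theta_n-\theta_0)\overset{d}{\longrightarrow}\mathcal N(0,\Sigma_m),\qquad
\Sigma_m=A_0^{-1}\bigl(B_0+V_{\rm MC}/m\bigr)A_0^{-\top}.
\]
\end{theorem}

\begin{proof}
Put $h_n=\hat\theta_n-\theta_0$ and $S_n=Q_n\dot\ell_{\theta_0}$. Fix a sample path on which $h_n\to0$ and Lemma~\ref{lem} holds for the entries of $\ddot\ell_\theta$, $\theta\in V$. For large $n$ we have $\hat\theta_n\in V$, so $\nabla R_n(\hat\theta_n)=0$. The mean value inequality for $\theta\mapsto\nabla R_n(\theta)-A_0\theta$ gives a point $t_n$ on the segment from $\theta_0$ to $\hat\theta_n$ with
\[
\|S_n+A_0h_n\|\le\|Q_n\ddot\ell_{t_n}-A_0\|\,\|h_n\|=o(\|h_n\|),
\]
where the last step is Lemma~\ref{lem}. Since $A_0$ is invertible, $\|h_n\|\le2\|A_0^{-1}S_n\|$ eventually, and thus
\begin{equation}\label{eq:lin}
h_n=-A_0^{-1}S_n+o(\|S_n\|)\quad\text{almost surely}.
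\end{equation}
Now $S_n$ is the average of the centered i.i.d.\ vectors $\nu_i\dot\ell_{\theta_0}$, whose norms are at most $G(X_i,Y_i)$. Conditioning on $(X_i,Y_i)$ shows that their covariance is $B_0+V_{\rm MC}/m$. The central limit theorem and Slutsky's lemma, applied to \eqref{eq:lin}, finish the proof.
\end{proof}

\begin{remark}[Consistent roots]
Condition \eqref{eq:L} was used only for consistency. Without it, the conclusion holds for every estimator such that $\hat\theta_n\to\theta_0$ in probability and $\mathbb P(Q_n\dot\ell_{\hat\theta_n}=0)\to1$. Indeed, every subsequence has a further subsequence along which, almost surely, $\hat\theta_n\to\theta_0$ and the equation eventually holds. The proof applies along that subsequence and always gives the same limit law. This covers consistent local minimizers. It also covers the global minimizer whenever it is consistent, which is necessary for the stated limit.
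\end{remark}

\subsection{Variance Estimation}

The lemma also gives standard errors. Let
\[
\hat A=Q_n\ddot\ell_{\hat\theta_n},\qquad
\hat B=\frac1n\sum_{i=1}^n(\nu_i\dot\ell_{\hat\theta_n})(\nu_i\dot\ell_{\hat\theta_n})^\top .
\]

\begin{proposition}[Sandwich Estimator]
Under the conditions of Theorem~\ref{thm:clt}, $\hat A^{-1}\hat B\hat A^{-\top}\to\Sigma_m$ almost surely.
\end{proposition}

\begin{proof}
Lemma~\ref{lem} and Theorem~\ref{thm:cons} give $\hat A\to A_0$. The proof of the lemma used only \eqref{eq:slln}, so the lemma also holds for the ordinary empirical measure of the i.i.d.\ records consisting of an observation and its draws. The entries of $(\nu_i\dot\ell_\theta)(\nu_i\dot\ell_\theta)^\top$ are bounded by $G(X_i,Y_i)^2$, and are continuous in $\theta$ by dominated convergence. Hence $\hat B\to B_0+V_{\rm MC}/m$.
\end{proof}

In particular, this $\hat B$ already contains the Monte Carlo term.

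\section{Efficiency and Scope}

Nothing in this section is used in the proofs above.

\subsection{The Lower Bound on the Loss}\label{sec:lower}

Let $t_k=2+1/k$ and $\Theta=[-1,1]\cup\{2\}\cup\{t_k:k\ge1\}$. Take $X$ and $\tilde X$ equal to the same constant, $f_\theta\equiv\theta$, and $\mathbb P(Y=k)=1/\{k(k+1)\}$ for $k\ge1$. Choose smooth functions $\phi_k:\mathbb R\to[0,1]$ equal to $1$ near $t_k$ and to $0$ near the rest of $\Theta$. For a fixed sign $\sigma$, set
\[
\ell(k,\theta)=\theta^2+\sigma\,k(k+1)\,\phi_k(\theta).
\]
On $\Theta$ the first two derivatives are $2\theta$ and $2$. Also $R(t_k)=t_k^2+\sigma>3$, and $R(\theta)=\theta^2$ elsewhere on $\Theta$. So Assumptions~1--5 of \citet{ZS} hold, including well-separation, with $\theta_0=0$ and $A_0=2$.

If $\sigma=+1$, the loss is nonnegative and Theorems~\ref{thm:cons} and~\ref{thm:clt} apply. Yet $|R_n(t_k)-R(t_k)|=1$ for every $k$ absent from the sample. The uniform law for $R_n$ therefore fails, and a proof based on it does not cover all nonnegative losses allowed by the assumptions.

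If $\sigma=-1$, let $K=\max_{i\le n}Y_i$. When $K\ge3\sqrt n$,
\[
R_n(t_K)\le9-K(K+1)/n<0=\min_{[-1,1]}R_n ,
\]
so $\hat\theta_n\ge2$. Since $\mathbb P(K<3\sqrt n)=(1-1/\lceil3\sqrt n\rceil)^n\to0$, the estimator is inconsistent. Thus \eqref{eq:L} cannot simply be omitted.

\subsection{Oracle Efficiency}\label{sec:oracle}

In this subsection $m=\infty$, and $X=(X_1,X_2)$ is split into features of interest and nuisance features. Let $f_\theta(x)=\theta_1^\top x_1+\theta_2^\top x_2$. The oracle fits the model using $X_1$ alone. Theorem~4 of \citet{ZS} asserts that, under correct specification, SCDA has the oracle's asymptotic variance for $\theta_1$ whenever $\tilde X_1=X_1$ and $\tilde X_2\perp Y\mid X_1$.

These conditions are not sufficient. Let $X_1$ be uniform on $\{1,2\}$, let $X_2$ be bounded, and let $Y=X_1+\varepsilon$ with independent standard normal $\varepsilon$. Take $\tilde X_2=X_1^2$, squared loss, and $\Theta$ a closed ball centered at $\theta_0=(1,0)$. Theorem~\ref{thm:clt} gives
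\[
\Sigma_\infty=\begin{pmatrix}5/2&9/2\\9/2&17/2\end{pmatrix}^{-1}
=\begin{pmatrix}17/2&-9/2\\-9/2&5/2\end{pmatrix}.
\]
The variance for $\theta_1$ is $17/2$, while the oracle's is $1/\mathbb E X_1^2=2/5$.

When the mean of the kernel is linear in $x_1$, oracle efficiency needs no asymptotics. The underlying fact, that centered feature noise adds a nonnegative penalty to a convex loss, is familiar from \citet{WWL}.

\begin{proposition}[Exact Oracle Identity]
Suppose that $\ell(y,\cdot)$ is strictly convex. Suppose that under each $\mathcal A(x)$ we have $\tilde X_1=x_1$, while $\tilde X_2$ has mean $Cx_1$ for a fixed matrix $C$ and is not concentrated on an affine hyperplane. If the oracle's empirical risk has a unique unconstrained minimizer $\hat\beta$, and $(\hat\beta,0)\in\Theta$, then $\hat\theta_n=(\hat\beta,0)$.
\end{proposition}

\begin{proof}
The oracle's empirical risk is $R_n(\cdot,0)$. By Jensen's inequality,
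\[
R_n(\theta_1,\theta_2)\ge R_n(\theta_1+C^\top\theta_2,0)\ge R_n(\hat\beta,0).
\]
The first inequality is strict unless $\theta_2=0$. In that case the second is strict unless $\theta_1=\hat\beta$.
\end{proof}

\section{Discussion and Conclusion}

Consistency, asymptotic normality, the finite-draw correction and variance estimation for SCDA all follow from Lemma~\ref{lem} and the central limit theorem. Once the augmentation is placed in the empirical measure, the nested expectation needs no separate analysis, and the number of draws enters only through one covariance computation.

\paragraph{Extent of the simplification.}
Relative to the argument of Zhou and Sun, the proof removes a uniform law that their assumptions do not imply, and it treats all values of $m$ at once. Relative to the classical argument in \citet{Ferguson}, the gain is smaller: the plan is the same, and the covering, uniformity and separation steps disappear.

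\paragraph{Limitations.}
As in the original theorem, the kernel is fixed in advance and the loss is smooth. We do not treat limit theory for kernels estimated from the sample or adapted to the current estimate.

\end{document}
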